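# Variance Reduction Beyond TD Learning: Markovian Sampling Costs Only the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Most learning algorithms are designed for i.i.d. samples, whereas reinforcement learning often supplies one Markovian trajectory. If the mixing time is $\tau$, the standard remedy imitates $m$ independent samples with about $\tau m\log m$ steps. Xu et al. (2020) showed that variance reduction saves a logarithmic factor of this kind for temporal difference (TD) learning and lowers its Markovian bias. We show that neither effect is special to TD. For every bounded algorithm with $m$ inputs and output in a Hilbert space, we construct a signed average of its runs on a trajectory of length $n\ge C\tau m$. This average estimates the i.i.d. mean output with mean squared error $\mathcal O(\tau m/n)$ and bias $\exp(-\Omega(n/\tau))$. Consequently, the worst-case Markovian sample complexity is $\Theta(\tau)$ times the i.i.d. sample complexity for every testing problem and, up to a constant factor in accuracy, for every estimation problem in a Hilbert space. For the TD fixed point, we show that the optimal bias decays exponentially in $n$ and determine the order of its exponent. These results cannot be obtained by simulating independent samples, which we prove requires $\Omega(\tau m\log m)$ steps.

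## 1 Introduction

In reinforcement learning (RL), a policy is usually evaluated from a trajectory of the Markov chain that it induces. The quantity of interest, such as the fixed point of TD learning, is determined by the stationary distribution, but consecutive samples are dependent. A common rule of thumb says that $n$ steps of a chain with mixing time $\tau$ are worth $n/\tau$ independent samples.

There are two established ways to make this rule precise. The first is *data dropping*: keep widely spaced samples and couple them with independent ones (Yu, 1994; Nagaraj et al., 2020; Kotsalis et al., 2022). This works for any algorithm. However, all $m$ couplings must succeed at once, so the spacing has to be of order $\tau\log m$.

The second is to exploit the structure of a particular algorithm. Korda and La (2015) proposed variance reduced TD (VRTD) and claimed that it converges exponentially along a trajectory. Xu et al. (2020) found errors in that analysis and showed that a variance error and a bias error both remain. They also proved that averaging over a batch of size $M$ reduces the Markovian error term to $\mathcal O(1/M)$. This removes one logarithmic factor from the complexity bound for vanilla TD. Their argument, like later refinements, uses the linearity and contractivity of TD. It raises three questions.

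- Can the logarithmic cost of Markovian sampling be removed for *every* algorithm, without linearity, contractivity or stability?
- How small can the Markovian bias be made while the variance keeps its optimal order? Can the mean converge exponentially, even though the error cannot?
- Does the i.i.d. sample complexity of an arbitrary estimation problem determine its Markovian sample complexity?

### 1.1 Our Contributions

We answer these questions with one construction, which we call multiscale variance reduction (MVR). Table 1 summarizes the guarantees.

For an arbitrary bounded algorithm with $m$ inputs, MVR needs only $\mathcal O(\tau m)$ steps. It multiplies the variance by $\mathcal O(\tau m/n)$, up to a negligible remainder, and has bias $\exp(-\Omega(n/\tau))$ (Theorem 1). Both orders are optimal. The weights depend only on $n$ and $m$.

For arbitrary estimation problems in a Hilbert space, including all testing problems, we obtain matching upper and lower bounds that compare the two sampling models (Theorem 2). To our knowledge, this is the first general reduction from Markovian to i.i.d. sampling without a logarithmic loss.

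For TD with a fixed discount factor, the optimal bias is $\exp(-\Theta(\lambda_An/\tau))$, up to factors independent of $n$. Here $\lambda_A$ is the usual curvature parameter (Theorem 3).

**Table 1.** Guarantees for an algorithm with $m$ inputs, output norm at most one and i.i.d. variance $\sigma_T^2$. Additive remainders in the variance are omitted.

| Method | Variance error | Bias error | Trajectory length |
|---|---|---|---|
| Data dropping | $\sigma_T^2$ | $\mathcal O(m2^{-n/(\tau m)})$ | $\mathcal O(\tau m\log m)$ |
| MVR (this work) | $\mathcal O(\tau m/n)\,\sigma_T^2$ | $e^{-\Omega(n/\tau)}$ | $\mathcal O(\tau m)$ |
| Worst-case lower bound | $\Omega(\tau m/n)\,\sigma_T^2$ | $e^{-\mathcal O(n/\tau)}$ | $\Omega(\tau m)$ |

These are information-theoretic results. The constants are large, and MVR runs the given algorithm exponentially many times. Proposition 1 shows that every black-box method using $\mathcal O(\tau m)$ steps needs exponentially many runs.

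The main idea concerns interactions among samples. An interaction of order $k$ involves only $k$ samples, so there is room to separate them by about $n/k$ steps. No choice of $m$ sampling times achieves this for all $k$ at once. We show that a *signed* combination of choices does.

### 1.2 Related Work

**Variance reduced TD and Markovian bias.** Li et al. (2023) and Mustafin et al. (2024) sharpened the guarantees for variance reduced TD. Mou et al. (2021) obtained an instance-optimal leading term for averaged linear stochastic approximation. Thus a leading variance term without logarithms is already known for TD. Huo et al. (2023) showed that the stationary bias is proportional to the stepsize, and reduced it to higher polynomial orders by Richardson–Romberg extrapolation. Theorem 3 gives a bias that is exponentially small in the trajectory length.

**Learning from dependent data.** Nagaraj et al. (2020) showed that a factor of $\tau$ is necessary for least squares in the worst case. With additional structure, the cost of dependence can be much smaller (Ziemann et al., 2024). Nakul et al. (2026) replay a buffer at several time scales to solve variational inequalities. We make no assumption of this kind on the problem.

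**Tools.** For independent data, Hoeffding (1948) showed that averaging a statistic over all $m$-subsets of $n$ samples multiplies its variance by at most $m/n$. Theorem 1 is a Markovian counterpart and uses his decomposition. Earlier results for dependent data (Yoshihara, 1976; Fort et al., 2012) concern uniform weights and fixed $m$. Our extrapolation step is related to the generalized jackknife (Schucany et al., 1971) and to signed representations of exchangeable laws (Kerns and Székely, 2006). Signed weights also replace sampling in derandomization (Braverman et al., 2020). Our expansion of transition kernels is a form of the classical method of centered moments (Saulis and Statulevičius, 1991).

## 2 Problem Formulation and Preliminaries

### 2.1 Markovian Samples and Base Algorithms

We observe a Markov chain $x_0,\dots,x_n$ on a standard Borel space $\mathcal X$. Its kernel $P$, stationary distribution $\mu$ and initial distribution are unknown. We write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure.

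**Assumption 1 (Geometric ergodicity).** For some $\tau\ge1$,
$$\sup_x\|P^t(x,\cdot)-\mu\|_1\le4\cdot2^{-t/\tau}\qquad\text{for all }t\ge0.$$

The left side is submultiplicative in $t$. Hence the assumption holds when $\tau$ is the usual mixing time, at which the left side is at most $1/2$.

A *base algorithm* is a measurable, possibly randomized map $T:\mathcal X^m\to\mathcal H$, where $\mathcal H$ is a separable real Hilbert space. For $Y\sim\mu^{\otimes m}$, put
$$\bar\theta=\mathbb E\,T(Y),\qquad \sigma_T^2=\mathbb E\|T(Y)-\bar\theta\|^2.$$
The *Markovian bias* of an estimator $\hat\theta$ is $\|\mathbb E\hat\theta-\bar\theta\|$.

**Assumption 2 (Bounded output).** For every $0\le a\le m$, if any $a$ inputs of $T$ are fixed arbitrarily and the others are i.i.d. from $\mu$, then $\mathbb E\|T\|^2\le B^24^a$.

This holds whenever $\|T\|\le B$. The factor $4^a$ lets us also cover TD without projection.

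### 2.2 TD Learning with Linear Function Approximation

In policy evaluation, a sample is a transition $x=(s,r,s')$, and $x_t=(s_t,r_t,s_{t+1})$. Suppose the states approach stationarity at rate $\kappa\rho^t$ in total variation, with $\kappa\ge1$, as in Xu et al. (2020). Then Assumption 1 holds with $\tau=1+\lceil\log(4\kappa)/\log(1/\rho)\rceil$.

For features $\phi(s)\in\mathbb R^d$ and a discount factor $\gamma\in[0,1)$, the pseudo-gradient is
$$g_x(\theta)=A_x\theta+r\phi(s),\qquad A_x=\phi(s)(\gamma\phi(s')-\phi(s))^\top.$$
Let $A=\mathbb E_\mu A_x$. The TD fixed point $\theta^*$ solves $\mathbb E_\mu g_x(\theta^*)=0$.

**Assumption 3 (TD problem).** The rewards are bounded, $\|\phi(s)\|\le1$, and the smallest eigenvalue $\lambda_A$ of $-(A+A^\top)/2$ is positive.

This assumption is needed only for Theorem 3.

## 3 The Multiscale Variance Reduction Algorithm

### 3.1 MVR Algorithm

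We first normalize $T$. Add unused inputs so that $m=2^J$, which at most doubles $m$. Then average over the internal randomness and all orders of the inputs. These operations preserve $\bar\theta$ and Assumption 2, and do not increase $\sigma_T^2$. Thus $T$ may be taken deterministic and symmetric.

Let $n\ge5m$ and $\ell_0=m\lfloor n/(5m)\rfloor$, so that $\ell_0\ge n/10$. At level $j\in\{0,\dots,J\}$, divide the times $\ell_0+1,\dots,5\ell_0$ into $2^{j+2}$ consecutive *blocks* of length $\ell_j=2^{-j}\ell_0$. A set of level-$j$ blocks is *separated* if no two are adjacent.

For a symmetric function $h$ of $k$ samples and a set $S$ of at least $k$ blocks, define the batch average $h[S]$ as follows. Choose $k$ distinct blocks of $S$ uniformly, choose one time uniformly in each, and average $h(x_{t_1},\dots,x_{t_k})$ over these choices.

We use the Lagrange weights that extrapolate from $0,\dots,K$ to $2K$:
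$$w_{K,i}=\prod_{l\in\{0,\dots,K\}\setminus\{i\}}\frac{2K-l}{i-l},\qquad 0\le i\le K.$$

**Algorithm 1 (MVR).**

1. Let $\nu_0$ put weight $1/4$ on each set consisting of one level-0 block.
2. For $j=1,\dots,J$, put $K=2^{j-1}$. Obtain the signed measure $\nu_j$ from $\nu_{j-1}$ by applying the following operations to each set and extending linearly.
   - **Refine.** Replace each block by one of its two halves, independently and uniformly. Call the resulting set $S'$.
   - **Pad.** Let $F$ consist of the first $2K$ odd-numbered level-$j$ blocks that are neither in $S'$ nor adjacent to a block of $S'$.
   - **Extrapolate.** For $i=0,\dots,K$, give weight $w_{K,i}$ to the uniform distribution on sets formed from $i$ blocks of $S'$ and $2K-i$ blocks of $F$.
3. Output $\hat\theta_n=\sum_S\nu_J(S)\,T[S]$.

The padding exists because there are $4K$ odd-numbered blocks and each of the $K$ blocks of $S'$ excludes at most two.

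For $m=2$, the output is an average of terms
$$T[\{b,f_1\}]+T[\{b,f_2\}]-T[\{f_1,f_2\}].$$
As in VRTD, the subtracted term acts as a control variate. It cancels the first-order contributions of the padding blocks $f_1,f_2$. At level $j$, the cancellation extends to every order up to $2^{j-1}$.

### 3.2 Why Subsampling Cannot Work

One might hope to extract $m$ nearly independent samples by a better selection rule. This is impossible, even if the rule inspects the data.

**Proposition 1.** Let $\tau\ge2$, $m\ge2$ and $n\ge1$. There is a family of chains satisfying Assumption 1, each with a set $\mathcal G\subseteq\mathcal X^m$ of measure $\mu^{\otimes m}(\mathcal G)\ge0.99$, with the following property. For every procedure that maps the trajectory to a list of $Q$ tuples in $\mathcal X^m$, some chain in the family satisfies
$$\mathbb P(\text{the list meets }\mathcal G)\le0.01+Q\exp\Big(-\frac{m-1}{2}\,4^{-2n/((m-1)\tau)}\Big).$$

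The counter-example is in Appendix A. Taking $Q=1$ shows that producing a tuple within total variation distance $1/2$ of $\mu^{\otimes m}$ requires $n=\Omega(\tau m\log m)$ as $m\to\infty$.

Now take $T=\pm\mathbf 1_{\mathcal G}$ with an unknown sign. A black-box method sees only zeros until it finds a tuple in $\mathcal G$. When $n=\mathcal O(\tau m)$, it therefore needs $e^{\Omega(m)}$ calls to estimate $\bar\theta$.

## 4 Main Results

We first bound the variance and bias of MVR for a general algorithm. We then derive the consequences for sample complexity and for TD.

### 4.1 Convergence Analysis of MVR with Markovian Samples

Hoeffding's decomposition writes
$$T(z_1,\dots,z_m)=\bar\theta+\sum_{\emptyset\ne I\subseteq[m]}T_{|I|}(z_I),\tag{1}$$
where each $T_k$ is symmetric and has $\mu$-mean zero in each argument. The functions $T_k$ depend on the unknown $\mu$. The next lemma shows that MVR nevertheless evaluates each of them at a suitable scale.

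**Lemma 1.** The measure $\nu_j$ is supported on separated sets of $2^j$ level-$j$ blocks, has total mass one, and satisfies $\|\nu_j\|_1\le8^{2^j-1}$. For every trajectory and every symmetric function $h$ of $k\le2^j$ samples,
$$\sum_S\nu_J(S)h[S]=\sum_S\nu_j(S)h[S].$$

Thus $T_k$ is effectively averaged over $k$ blocks whose lengths and separations are at least of order $n/k$. The long blocks reduce its variance by $(C\tau m/n)^k$, which pays for the size of the signed weights. Its mean vanishes unless every block depends on a neighbor or on the initial state. This requires dependence across at least $k/2$ gaps, whose total length is $\Omega(n)$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There are absolute constants $C_0\ge C_1$ such that, for $n\ge C_0\tau m$,
$$\|\mathbb E\hat\theta_n-\bar\theta\|\le B\,2^{-n/(80\tau)},\tag{2}$$
$$\mathbb E\|\hat\theta_n-\bar\theta\|^2\le C_1\frac{\tau m}{n}\Big(\sigma_T^2+B^22^{-\sqrt{n/(5\tau)}}\Big).\tag{3}$$
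One may take $C_0=4\cdot10^8$ and $C_1=2\cdot10^5$.

The proof is in Appendix C. The exponent in (2) does not deteriorate with $m$, unlike the exponent for data dropping. Both orders are optimal.

**Proposition 2.** Let $n\ge\tau\ge2$ and $m\ge1$. The following hold in the worst case over chains satisfying Assumption 1.

1. For some $T$ with $|T|\le1$, every estimator of $\bar\theta$ has bias at least $4^{-(n+1)/\tau}$.
2. For the mean of $m$ binary inputs, for which $m\sigma_T^2\le1/4$, every estimator of $\bar\theta$ has mean squared error at least $\tau/(18n)$.

Theorem 1 transfers squared-error guarantees with leading constant one.

**Corollary 1.** Suppose Assumption 1 holds, and let $\theta\in\mathcal H$ be such that $T-\theta$ satisfies Assumption 2. If $n\ge C_0\tau m$, then
$$\mathbb E\|\hat\theta_n-\theta\|^2\le\mathbb E\|T(Y)-\theta\|^2+3B^22^{-\sqrt{n/(5\tau)}}.$$

*Proof.* The weights sum to one, so we can apply Theorem 1 to $T-\theta$. Expand the square around $\bar\theta$. Since $\|\bar\theta-\theta\|\le B$, the cross term is at most $2B^22^{-n/(80\tau)}$ by (2). Now use (3), together with $C_1\tau m/n\le1$ and $n/(80\tau)\ge\sqrt{n/(5\tau)}$. ∎

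The weights do not depend on the norm, so the norm may itself be unknown. For example, $T$ may be any procedure that returns a bounded value function, including a neural or off-policy method, with error measured in $L^2$ of the stationary distribution.

### 4.2 Sample Complexity of General Estimation Problems

An *estimation problem* consists of a family $\mathcal P$ of distributions on $\mathcal X$ and a target map $\theta:\mathcal P\to\Theta\subseteq\mathcal H$. Let $m^*(\epsilon)\ge1$ be the least number of i.i.d. samples with which some estimator is within $\epsilon$ of $\theta(\mu)$ with probability at least $2/3$, for all $\mu\in\mathcal P$.

Let $n^*(\epsilon,\tau)$ be the least trajectory length that achieves accuracy $\epsilon$ with probability at least $3/4$. This must hold for every initial distribution and every chain that satisfies Assumption 1 with $\mu\in\mathcal P$.

**Theorem 2.** For every estimation problem, every $\epsilon>0$ and every $\tau\ge1$,
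$$\frac{\tau}{12}\big(m^*(\epsilon)-1\big)\le n^*(\epsilon,\tau)\le\big\lceil C_0\tau\,m^*(\epsilon/7)\big\rceil.$$

The proof is in Appendix D. For testing, or exact identification among countably many answers, represent the answers by orthonormal vectors and take $\epsilon=1/2$. Then $m^*(\epsilon/7)=m^*(\epsilon)$, so $n^*=\Theta(\tau m^*)$ whenever $m^*\ge2$.

The theorem also covers Euclidean error and Hellinger distance. It covers $\ell_1$ error with $49$ in place of $7$, since the square root of the $\ell_1$ distance embeds isometrically in a Hilbert space. The upper bound holds for any subclass of chains, including the transition chains of Section 2.2. A structured subclass may of course be easier than the worst case.

### 4.3 Optimal Bias of TD Learning

Take $m=2\lfloor n/(2C_0\tau)\rfloor$ and let the base algorithm be tail-averaged TD:
$$\theta_0=0,\qquad\theta_t=\theta_{t-1}+\tfrac14g_{z_t}(\theta_{t-1}),\qquad T(z)=\frac2m\sum_{t=m/2+1}^m\theta_t.\tag{4}$$
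Write
$$\sigma^2=\mathbb E_\mu\|g_x(\theta^*)\|^2,\qquad G=\sup_x\|g_x(\theta^*)\|,\qquad B=\|\theta^*\|+G/\sqrt{\lambda_A}.$$

**Theorem 3.** There are absolute constants $c,C>0$ for which the following hold.

1. Under Assumptions 1 and 3, if $n\ge2C_0\tau$, then MVR applied to (4) satisfies
$$\|\mathbb E\hat\theta_n-\theta^*\|\le2Be^{-c\lambda_An/\tau},$$
$$\mathbb E\|\hat\theta_n-\theta^*\|^2\le\frac{C\tau\sigma^2}{\lambda_A^2n}+B^2\Big(e^{-c\lambda_An/\tau}+3e^{-c\sqrt{n/\tau}}\Big).$$
2. Fix $\tau\ge1$ and $0<\lambda\le(1-\gamma)/2$. Consider all problems satisfying Assumptions 1 and 3 with $|r|\le1$, $\|\theta^*\|\le1$ and $\lambda_A\ge\lambda$. If an estimator has second moment at most $R^2$ on this class, then on some problem in the class
$$\|\mathbb E\hat\theta-\theta^*\|\ge\frac{c}{(R+1)^3}\exp\Big(-\frac{C\lambda n}{(1-\gamma)\tau}\Big).$$

The proof is in Appendix E. For comparison, the data-dropping bound must balance $e^{-c\lambda_Am}$ against $m2^{-n/(\tau m)}$, which gives an exponent of order only $\sqrt{\lambda_An/\tau}$.

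Theorem 3 distinguishes the two errors identified by Xu et al. (2020). The variance rules out the exponential convergence claimed by Korda and La (2015). The mean, however, can converge exponentially, at the rate of i.i.d. TD with $\Theta(n/\tau)$ samples.

## 5 Conclusion

The logarithmic saving that variance reduction gives for TD is an instance of a general fact. For testing and for estimation in Hilbert spaces, a trajectory of length $n$ is worth $\Theta(n/\tau)$ independent samples in the worst case, even though that many independent samples cannot be simulated from it. We leave open whether Theorem 2 extends to all metric losses, and which structured algorithms admit a polynomial-time version of MVR.

# Supplementary Materials

## A Counter Examples

We use the inequality $(1-1/\tau)^\tau\ge1/4$, valid for $\tau\ge2$. The *refresh chain* for $\mu$ draws a new sample from $\mu$ with probability $1/\tau$ and otherwise stays put. It satisfies Assumption 1, as does every chain that resets to a fixed distribution with probability $1/\tau$ at each step.

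### A.1 Proof of Proposition 1

Let $N$ be large. A hidden chain $h_t$ on $\mathbb Z_N$ starts uniformly. At each step it is redrawn uniformly with probability $1/\tau$, and otherwise increases by one. Draw independent uniform labels $L(h)\in[0,1]$ and observe $x_t=L(h_t)$. Each injective labeling defines one chain of the family. From points that are not labels, let the chain jump to $\mu$.

Let $\mathcal G$ contain the tuples of labels whose hidden positions have pairwise cyclic distances greater than $n$. For large $N$, we have $\mu^{\otimes m}(\mathcal G)\ge0.99$. The event $E$ that $h_0,\dots,h_n$ are distinct also has probability at least $0.99$.

Generate the labels as follows. Draw i.i.d. uniform variables $y_0,\dots,y_n$ independently of the hidden path, and assign $y_t$ to $h_t$ if this is its first visit. Draw all remaining labels independently. On $E$ the observed trajectory equals $y$. Run the procedure on $y$, so that its output is independent of the hidden path.

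Almost surely, no output contains the label of an unvisited position. On $E$, a tuple can therefore belong to $\mathcal G$ only if it consists of $y_{t_1},\dots,y_{t_m}$, in some order, with $t_1<\dots<t_m$ and a redraw in every interval $(t_i,t_{i+1}]$.

At least $(m-1)/2$ of these intervals have length at most $2n/(m-1)$. Each of them independently contains no redraw with probability at least $4^{-2n/((m-1)\tau)}$. A union bound over the $Q$ tuples proves the inequality on average over $L$, and hence for some fixed $L$. ∎

### A.2 Proof of Proposition 2

For part 1, use the states $\{0,\dots,n,+,-\}$ and start at $0$. At each step, reset to $0$ with probability $1/\tau$. Otherwise move from $i<n$ to $i+1$, move from $n$ to a designated sign, or remain at the current sign.

The two choices of designated sign give the same law for $x_0,\dots,x_n$. The stationary mass of the designated sign is $(1-1/\tau)^{n+1}$. Let $T$ equal $\pm1$ when its first input is $\pm$, and zero otherwise. The two values of $\bar\theta$ are $\pm(1-1/\tau)^{n+1}$, while any estimator has the same mean in both cases.

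For part 2, use the refresh chain for $\mathrm{Bernoulli}(p)$, started at $0$, and reveal the refresh times. The data then amount to $N\sim\mathrm{Binomial}(n,1/\tau)$ independent draws. Under the uniform prior on $p$, the Bayes risk is
$$\mathbb E\frac1{6(N+2)}\ge\frac1{6(n/\tau+2)}\ge\frac{\tau}{18n}.\qquad∎$$

## B Useful Lemmas

**Lemma 2.** Every polynomial $f$ of degree at most $K$ satisfies $f(2K)=\sum_iw_{K,i}f(i)$. Moreover, $\sum_i|w_{K,i}|\le8^K$.

*Proof.* The identity is Lagrange interpolation. The bound follows by summing
$$|w_{K,i}|=\binom{2K}{K}\binom Ki\frac K{2K-i}\le4^K\binom Ki.\qquad∎$$

For deterministic symmetric $T$, define
$$T_k(z_1,\dots,z_k)=\int T\,d\big[(\delta_{z_1}-\mu)\otimes\dots\otimes(\delta_{z_k}-\mu)\otimes\mu^{\otimes(m-k)}\big].$$
Assumption 2 with $a=m$ makes $T$ bounded, so these integrals exist everywhere. Below, $\|\cdot\|_\mu$ denotes the $L^2$ norm under the appropriate power of $\mu$.

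**Lemma 3.** Identity (1) holds pointwise, and $T_k$ has mean zero in each argument. The numbers $V_k=\binom mk\|T_k\|_\mu^2$ satisfy $\sum_{k\ge1}V_k=\sigma_T^2$. For $1\le a\le k$ and every $z\in\mathcal X^a$,
$$\|T_k(z,\cdot)\|_\mu^2\le B^29^a\Big/\binom{m-a}{k-a}.\tag{5}$$
In particular, $\|T_k\|\le B3^k$ everywhere.

*Proof.* Expanding $\delta_{z_i}=\mu+(\delta_{z_i}-\mu)$ gives (1). The mean-zero property follows from the definition. It makes the terms of (1) orthogonal under $\mu^{\otimes m}$, which gives the variance identity.

Let $T^z$ be the function of $m-a$ variables obtained by integrating the first $a$ arguments of $T$ against $\bigotimes_{i\le a}(\delta_{z_i}-\mu)$. Expanding this product and using Assumption 2 gives
$$\|T^z\|_\mu\le\sum_{I\subseteq[a]}B2^{|I|}=B3^a.$$
The component of order $k-a$ of $T^z$ is $T_k(z,\cdot)$. Orthogonality applied to $T^z$ gives (5). ∎

**Lemma 4.** Let $h:\mathcal X^k\to\mathcal H$ be bounded with mean zero in each argument. Take $k$ independent stationary segments of length $\ell$, and let $\bar h$ be the average of $h$ over all choices of one sample from each. Then
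$$\mathbb E\|\bar h\|^2\le(18\tau/\ell)^k\|h\|_\mu^2.$$

*Proof.* For $k=1$, we use the covariance argument of Ibragimov (1962). In stationarity,
$$\mathbb E\langle h(x_0),h(x_t)\rangle=\iint\langle h(x),h(y)\rangle\,\mu(dx)\big(P^t(x,dy)-\mu(dy)\big).$$
The absolute value of this signed measure has first marginal at most $4\cdot2^{-t/\tau}\mu$ and second marginal at most $2\mu$. By Cauchy–Schwarz, the covariance is at most $\sqrt8\,2^{-t/(2\tau)}\|h\|_\mu^2$. The claim follows from
$$1+2\sqrt8\sum_{t\ge1}2^{-t/(2\tau)}\le18\tau.$$
For larger $k$, condition on the last $k-1$ segments and apply this bound to the first. Then apply the induction hypothesis to $h(x,\cdot)$ and integrate over $x\sim\mu$. ∎

## C Proof of Theorem 1: Convergence of MVR with Markovian Samples

### C.1 Proof of Lemma 1

Refinement preserves separation, and $S'\cup F$ is separated by construction. By Lemma 2, passing from level $j-1$ to level $j$ preserves total mass and multiplies $\|\cdot\|_1$ by at most $8^{2^{j-1}}$. This proves the first three claims.

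It remains to show that this passage preserves the average of $h[S]$ whenever $k\le K=2^{j-1}$. Refinement preserves it, because a uniform time in a uniformly chosen half of a block is uniform in that block.

Now fix $S'$ and $F$. Let $h_r$ be the average of $h[I]$ over sets $I$ with $r$ blocks from $S'$ and $k-r$ from $F$. If $S$ is uniform among sets with $i$ blocks from $S'$ and $2K-i$ from $F$, then the average of $h[S]$ is
$$f(i)=\binom{2K}{k}^{-1}\sum_{r=0}^k\binom ir\binom{2K-i}{k-r}h_r.$$
This is an $\mathcal H$-valued polynomial in $i$ of degree at most $k\le K$. At $i=2K$, only the term $r=k$ remains. Lemma 2 therefore gives
$$\sum_iw_{K,i}f(i)=f(2K)=h_k=h[S'].\qquad∎$$

### C.2 Proof of Theorem 1

We work with the normalized algorithm of Section 3.1, so $m$ is now a power of two. Put $\zeta=\tau m/n$. Since normalization at most doubles $m$, we have $\zeta\le1/(2\cdot10^8)$.

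**Step 1: Decomposition by order of interaction**

Let $j(k)=\lceil\log_2k\rceil$, so that $2^{j(k)}\le2k-1$. By (1) and Lemma 1,
$$\hat\theta_n-\bar\theta=\sum_{k=1}^mZ_k,\qquad Z_k=\binom mk\sum_S\nu_{j(k)}(S)\,T_k[S],\qquad\|\nu_{j(k)}\|_1\le64^{k-1}.\tag{6}$$
Each $T_k[S]$ is an average of variables $U=T_k[I]$, where $I$ is a separated set of exactly $k$ level-$j(k)$ blocks. It suffices to bound such a variable uniformly in $I$.

Fix $k$ and $I$. Write
$$\ell=\ell_{j(k)},\qquad u=\ell/\tau,\qquad v=18/u,\qquad\eta=4\cdot2^{-u}.$$
Since $\ell_0\ge n/10$, we have
$$u\ge\frac n{20k\tau}\ge10^7,\qquad\frac{em}k\le55\zeta u\le u,\qquad\binom mkv^k\le(10^3\zeta)^k.\tag{7}$$

**Step 2: Expansion over the gaps**

Order the blocks of $I$ in time. Let $g_i\ge\ell$ be the number of steps from the end of block $i-1$ to the start of block $i$, with $g_1$ measured from time zero. Write
$$P^{g_i}(x,\cdot)=\mu+\Delta_i(x,\cdot),\qquad\sup_x\|\Delta_i(x,\cdot)\|_1\le\eta.$$
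By the Markov property, the joint law of the blocks is $\sum_{D\subseteq[k]}\Lambda_D$. Here the signed measure $\Lambda_D$ uses $\Delta_i$ across gap $i$ for $i\in D$, and $\mu$ across every other gap. It uses $P$ inside each block.

Call block $i$ *free* if $i\notin D$ and $i+1\notin D$. Such a block starts from $\mu$, and no later kernel depends on it. Consequently $\Lambda_D$ is the product of

- independent stationary laws on the free blocks, and
- a signed measure on the other blocks, with $\|\cdot\|_1$ at most $\eta^{|D|}$.

The number $a$ of blocks that are not free satisfies $|D|\le a\le2|D|$.

**Step 3: Bounding the bias error**

If some block is free, integrating over it gives $\int U\,d\Lambda_D=0$, since $T_k$ has mean zero in that argument. Hence only sets with $|D|\ge k/2$ contribute. Lemma 3 gives
$$\|\mathbb EU\|\le B3^k2^k\eta^{k/2}=B(12\cdot2^{-u/2})^k.$$
By (6), (7) and $\binom mk\le(em/k)^k$,
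$$\|\mathbb EZ_k\|\le B(768\,u\,2^{-u/2})^k\le B2^{-k}2^{-uk/4}\le B2^{-k}2^{-n/(80\tau)}.$$
Summing over $k$ proves (2).

**Step 4: Bounding the variance error**

For $D=\emptyset$, Lemma 4 gives $\int\|U\|^2d\Lambda_D\le v^k\|T_k\|_\mu^2$.

For $D\ne\emptyset$, first fix all values in the $a$ blocks that are not free. Then $U$ is an average, over choices $z$ of one sample from each of these blocks, of the average of $T_k(z,\cdot)$ over the free blocks. Apply Jensen's inequality, Lemma 4 and (5), and then integrate over the fixed blocks. The product structure in Step 2 gives
$$\Big|\int\|U\|^2d\Lambda_D\Big|\le\eta^{|D|}\frac{B^29^av^{k-a}}{\binom{m-a}{k-a}}.\tag{8}$$
We also have
$$\frac{\binom mk}{\binom{m-a}{k-a}}=\frac{\binom ma}{\binom ka}\le\Big(\frac{em}k\Big)^a\le u^a,\qquad\frac9v\le u.$$
Thus $\binom mk^2$ times the right side of (8) is at most
$$B^2\binom mkv^k\,\eta^{|D|}u^{2a}\le B^2(10^3\zeta)^k(\eta u^4)^{|D|}.$$
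Since $\eta u^4\le2^{-u/2}$, summing over the $2^k$ sets $D$ yields
$$\binom mk^2\mathbb E\|U\|^2\le(2\cdot10^3\zeta)^k\big(V_k+B^22^{-u/2}\big).$$
Put $q=10^7\zeta\le1/20$. By Minkowski's inequality, (6) and (7),
$$\big(\mathbb E\|Z_k\|^2\big)^{1/2}\le\frac{q^{k/2}}{64}\Big(\sqrt{V_k}+B2^{-n/(80k\tau)}\Big).\tag{9}$$

**Step 5: Combining all orders**

Cauchy–Schwarz and Lemma 3 give $\sum_kq^{k/2}\sqrt{V_k}\le2\sqrt q\,\sigma_T$. Moreover, $\sqrt q\le1/4$ and $k+n/(80k\tau)\ge\sqrt{n/(20\tau)}$, so
$$\sum_kq^{k/2}2^{-n/(80k\tau)}\le4\sqrt q\sum_k2^{-k}\,2^{-k-n/(80k\tau)}\le4\sqrt q\,2^{-\sqrt{n/(20\tau)}}.$$
Summing (9) and squaring gives
$$\mathbb E\|\hat\theta_n-\bar\theta\|^2\le\frac q{128}\Big(\sigma_T^2+B^22^{-\sqrt{n/(5\tau)}}\Big).$$
Finally, $q/128\le10^5\zeta$. Returning to the original $m$ costs at most a factor of two, which proves (3). ∎

## D Proof of Theorem 2: Sample Complexity of General Estimation Problems

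**Step 1: Lower bound**

Start the refresh chain for $\mu$ at a fixed point. Its first $n$ steps can be simulated using one i.i.d. sample per refresh. By Markov's inequality, more than $12n/\tau$ samples are needed with probability at most $1/12$. A Markovian estimator with success probability $3/4$ therefore gives an i.i.d. estimator with success probability $2/3$. Hence $m^*(\epsilon)\le1+12n^*(\epsilon,\tau)/\tau$.

**Step 2: Embedding the output**

Let $\epsilon'=\epsilon/7$ and $m=m^*(\epsilon')$, and let $T$ be a corresponding i.i.d. estimator. The Gaussian kernel is positive definite on every Hilbert space (Schoenberg, 1938). Thus there is a continuous map $\psi$ into the unit sphere of a separable Hilbert space such that
$$\langle\psi(y),\psi(y')\rangle=\exp\big(-\|y-y'\|^2/(9\epsilon'^2)\big).$$
Apply MVR to $\psi\circ T$ with $n=\lceil C_0\tau m\rceil$, and call the output $Z$. Let $\bar\psi=\mathbb E\psi(T(Y))$. By (3) with $B=1$, we have $\mathbb E\|Z-\bar\psi\|^2\le2C_1/C_0=10^{-3}$. Hence $\|Z-\bar\psi\|\le0.1$ with probability at least $0.9$.

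**Step 3: Recovering the target**

The guarantee for $T$ gives
$$\langle\bar\psi,\psi(\theta(\mu))\rangle\ge\tfrac23e^{-1/9}>0.59.$$
For every $y$ with $\|y-\theta(\mu)\|>7\epsilon'$, it also gives
$$\langle\bar\psi,\psi(y)\rangle\le\tfrac13+e^{-4}<0.36.$$
Fix a dense sequence in $\Theta$. Output its first element $y$ with $\langle Z,\psi(y)\rangle>0.47$, or an arbitrary point if there is none. When $\|Z-\bar\psi\|\le0.1$, such an element exists by continuity, and every such element is within $7\epsilon'=\epsilon$ of $\theta(\mu)$. ∎

## E Proof of Theorem 3: Optimal Bias of TD Learning

**Step 1: TD with i.i.d. samples**

This step is standard (see Lakshminarayanan and Szepesvári, 2018). Write $\lambda=\lambda_A\le2$ and $e_t=\theta_t-\theta^*$. For $y\in\mathbb R^d$, the variables $f=\phi(s)^\top y$ and $f'=\phi(s')^\top y$ have the same law under $\mu$. Therefore
$$\mathbb E\|A_xy\|^2\le\mathbb E(f-\gamma f')^2\le2\,\mathbb E(f^2-\gamma ff')=-2y^\top Ay.$$
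Expanding squares now gives $\|I+A/4\|\le1-\lambda/8$ and
$$\mathbb E\big[\|e_t\|^2\mid e_{t-1}\big]\le(1-\lambda/4)\|e_{t-1}\|^2+\sigma^2/8.\tag{10}$$
For $t>m/2$, it follows that $\mathbb E\|e_t\|^2\le W:=e^{-\lambda m/8}\|\theta^*\|^2+\sigma^2/(2\lambda)$.

Also, $\mathbb E[e_{t+l}\mid e_t]=(I+A/4)^le_t$. Thus $|\mathbb E\langle e_t,e_{t+l}\rangle|\le(1-\lambda/8)^lW$ for $t>m/2$, and the tail average has mean squared error at most $\min\{1,32/(\lambda m)\}W$. We obtain
$$\|\bar\theta-\theta^*\|\le e^{-\lambda m/16}\|\theta^*\|,\qquad\mathbb E\|T(Y)-\theta^*\|^2\le e^{-\lambda m/8}\|\theta^*\|^2+\frac{16\sigma^2}{\lambda^2m}.\tag{11}$$

**Step 2: Transfer to Markovian samples**

Fix any $a$ inputs, draw the others independently from $\mu$, and put $b_t=(\mathbb E\|e_t\|^2)^{1/2}$. Then $b_0\le B$. At a random input, (10) gives $b_t\le\max\{b_{t-1},B\}$. At a fixed input, $\|A_x\|\le2$ gives
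$$b_t\le\tfrac32b_{t-1}+G/4\le2\max\{b_{t-1},B\}.$$
Hence $b_t\le2^aB$ for all $t$, so $T-\theta^*$ satisfies Assumption 2. Since $n/(2C_0\tau)\le m\le n/(C_0\tau)$, part 1 follows from (11), (2) and Corollary 1.

**Step 3: Instances for the lower bound**

Now let $\lambda$ be as in part 2, and put $p_0=\lambda/(1-\gamma)\le1/2$. Let the states follow the refresh chain for $\mathrm{Bernoulli}(p)$, with $s_0=s_1=0$. Set $\phi(s)=s$ and $r=\pm(s-\gamma s')$, with one sign for the whole instance.

For $p\in[p_0,2p_0]$, we have $\theta^*=\pm1$ and $\lambda_A\ge(1-\gamma)p\ge\lambda$. The transition samples satisfy Assumption 1 because $2(1-1/\tau)^{t-1}\le4\cdot2^{-t/\tau}$ for $t\ge1$.

Let $b$ be the largest bias of the estimator on these instances, and define the polynomial
$$f(p)=\tfrac12\big(\mathbb E_{p,+}\hat\theta-\mathbb E_{p,-}\hat\theta\big)-1.$$
Then $|f|\le b$ on $[p_0,2p_0]$. At $p=0$ both signs give identical data, so $f(0)=-1$.

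**Step 4: Extrapolating the bias**

Each of the $n$ random steps stays put, refreshes to $0$ or refreshes to $1$, with weights
$$\omega_p=\big(1-1/\tau,\ (1-p)/\tau,\ p/\tau\big).$$
These weights also define $f$ for complex $p$. Omitting the first outcome when $\tau=1$, we have
$$\sum_i\frac{|\omega_p(i)|^2}{\omega_{p_0}(i)}=1+\frac{|p-p_0|^2}{\tau p_0(1-p_0)}.$$
Cauchy–Schwarz and the second-moment bound at $p_0$ show that, on the disc $|p|\le32p_0$,
$$|f(p)|\le M:=(R+1)\exp(1089\,p_0n/\tau).$$

Let $f_K$ be the Taylor polynomial of $f$ at zero of degree $K$. Cauchy's estimates give $|f-f_K|\le M16^{-K}$ on $[0,2p_0]$. Applying Lemma 2 to $i\mapsto f_K(2p_0-ip_0/K)$ yields
$$1=|f_K(0)|\le8^K\big(b+M16^{-K}\big).$$
Take $K=\lceil\log_2(2M)\rceil$. Then $M2^{-K}\le1/2$ and $8^K\le(4M)^3$, so $b\ge1/(128M^3)$. This proves part 2. ∎
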